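\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sphere}{\mathbb S}
\newcommand{\real}{\mathbb R}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf Validity of covariance models that glue great-circle and environmental distances by a norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\textbf{Summary}}
\begin{enumerate}
\item Models of isolation by distance and by environment merge a geographic distance $h$ and the difference $u$ in one environmental variable into a single distance $N(h,u)$. We ask when the stable model $\exp(-N^\alpha)$ is a valid covariance if $h$ is measured along great circles and $N$ is any norm that is even in each variable.
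\item The answer depends on whether $N$ has a corner at $h=0$. Without a corner, the model is invalid for all parameter values. With a corner, on spheres of dimension at least two, the critical exponent is that of flat space: smaller exponents are valid once the geographic range is short enough, and larger ones are never valid.
\item If the range is left free, the exponent must satisfy an explicit inequality. For the norms $\sqrt{h^2+2chu+u^2}$, $0<c<1$, this inequality is also sufficient. Only the sum $h+u$ allows $\alpha=1$ at all ranges.
\item For the Euclidean norm the obstruction goes beyond the stable model. Every valid continuous function of $\sqrt{h^2+u^2}$ is constant past the distance between antipodes.
\end{enumerate}

\section{Background}

To compare the effects of geography and environment on genetic differentiation, \citet{Bradburd13} index a Gaussian field by a location $x$ and an environmental value $e\in\real$. Their covariance, the BRC model, is of the form
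\begin{equation}\label{eq:model}
C(h,u)=\exp\left[-N(\alpha_Gh,\alpha_Eu)^{\alpha}\right],\qquad \alpha_G,\alpha_E,\alpha>0,
\end{equation}
with $N(h,u)=h+u$. Here $h$ is the geographic distance, $u=|e-e'|$, and $1/\alpha_G$ is the geographic range. The attraction of \eqref{eq:model} is that the ratio $\alpha_E/\alpha_G$ converts environmental differences into geographic ones.

\citet{Guillot14} proved that the BRC model is valid on $\real^d\times\real$ exactly for $\alpha\leq1$. They proposed a modified model, with $N(h,u)=\sqrt{h^2+u^2}$, which is valid there up to $\alpha=2$. For great-circle distances they conjectured that the BRC range is unchanged, and they found no way of carrying the modified construction over. The conjecture follows quickly from known facts about the sphere \citep{Levy65,Gneiting13}. The second difficulty is our subject: which ways of gluing the two distances survive on the globe?

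The closest earlier result is due to \citet{Venet19}. He showed that no power of $\sqrt{h^2+u^2}$ is a variogram on a cylinder, so that for each $\alpha$ the modified model fails at \emph{some} range. This leaves open short ranges and other norms. \citet{Berg17} characterised covariances on the product of a sphere and a line by infinitely many spectral conditions, and parametric families were built by \citet{Porcu16} and \citet{White19}. Euclidean covariances whose support does not exceed the antipodal distance remain valid on spheres of the same odd dimension \citep{Gneiting13,Nie19}, but this fails in even dimension \citep{Ge26}, and \eqref{eq:model} does not have compact support.

We first identify the feature of $N$ that a sphere requires. We then show that, at short ranges and apart from one boundary exponent, nothing else distinguishes the sphere from flat space. Finally, we find the exact condition for validity at all ranges in a family that joins the BRC model to its modification. Proofs are in the Appendix.

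\section{A gluing must have a corner}

\subsection{Theoretical aspects}

We write $\sphere^d$ for the unit sphere of $\real^{d+1}$, so the Earth has $d=2$. A kernel is \emph{valid} if all its finite covariance matrices are positive semi-definite. A \emph{variogram} is a symmetric kernel $\gamma$, zero on the diagonal, with $\sum_{i,j}\lambda_i\lambda_j\gamma(x_i,x_j)\leq0$ whenever $\sum_i\lambda_i=0$.

A \emph{gluing} is a norm $N$ on $\real^2$ that is even in each variable and satisfies $N(1,0)=N(0,1)=1$. No smoothness is assumed. Its \emph{corner} is
\[
c=\lim_{h\downarrow0}\frac{N(h,1)-1}{h}\in[0,1].
\]
Thus $c>0$ means that a small geographic displacement counts to first order even between samples from different environments. A gluing is non-decreasing in $h,u\geq0$, and convexity gives
\begin{equation}\label{eq:sandwich}
u+ch\leq N(h,u)\leq u+h .
\end{equation}
The norms $(h^q+u^q)^{1/q}$, $1<q\leq\infty$, have $c=0$. The \emph{quadratic gluing}
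\[
N_c(h,u)=\sqrt{h^2+2c|hu|+u^2},\qquad 0\leq c\leq1,
\]
has corner $c$. It gives the modified model for $c=0$ and the BRC model for $c=1$.

\begin{theorem}\label{th:nocorner}
Let $d\geq1$, let $N$ be a gluing with $c=0$, and let $f:[0,\infty)\to\real$ be continuous. On $\sphere^d\times\real$ the following hold.
\begin{enumerate}
\item[(i)] Model \eqref{eq:model} is invalid for all $\alpha_G,\alpha_E,\alpha>0$.
\item[(ii)] If $f(N(\alpha_Gh,\alpha_Eu))$ is valid for every $\alpha_G>0$, then $f$ is constant.
\item[(iii)] If $f(N_0(\alpha_Gh,\alpha_Eu))$ is valid for one $\alpha_G>0$, then $f$ is constant on $[\pi\alpha_G,\infty)$.
\end{enumerate}
\end{theorem}

Part (iii) excludes every strictly decreasing function of the Euclidean gluing, such as the Mat\'ern, Cauchy and Gaussian functions. It applies equally when $u$ is a time lag.

\subsection{A worked example: eight samples on the equator}

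Take four equally spaced sites on the equator, each with the environmental values $0$ and $0.1$. Use the modified model with $\alpha=\alpha_E=1$ and $\alpha_G=0.2/\pi$. Give weight $+1$ to the samples at two opposite sites and $-1$ to the others. The variance of the weighted sum would be
\[
8\left[1-2e^{-0.1}+e^{-0.2}\right]+8\left[e^{-0.1}-2e^{-0.1\sqrt2}+e^{-0.1\sqrt5}\right]\approx-0.18 .
\]
One might blame the very long range. By Theorem~\ref{th:nocorner}, however, some configuration has a negative variance at every range, however short.

\section{Validity of the glued stable model}

\subsection{Euclidean distance}

On $\real^d\times\real$ the parameters $\alpha_G$ and $\alpha_E$ can be scaled away, and \eqref{eq:model} is valid if and only if $N^\alpha$ is a variogram. The valid exponents form an interval $(0,\beta_d(N)]$, where $\beta_d(N)=0$ if there are none. Finding $\beta_d(N)$ is the classical problem of embedding a normed space in $L_p$; see \citet{Zastavnyi00}, \citet{Koldobsky05} and, for sums of normed spaces, \citet{Kalton10}. We record two elementary facts.

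\begin{proposition}\label{pr:flat}
If a gluing $N$ has $c>0$, then $\beta_d(N)\leq1$. Moreover, $\beta_d(N_c)=1$ for all $d\geq1$ and $0<c\leq1$.
\end{proposition}

\subsection{Geodesic distance: short ranges}

In flat space a corner limits the exponent. On the sphere it is necessary, and our main result shows that it is enough.

\begin{theorem}\label{th:transfer}
Let $d\geq2$ and let $N$ be a gluing with $c>0$.
\begin{enumerate}
\item[(i)] If $0<\alpha<\beta_d(N)$, there is $a_0=a_0(N,d,\alpha)<\infty$ such that \eqref{eq:model} is valid on $\sphere^d\times\real$ for all $\alpha_G\geq a_0$ and all $\alpha_E>0$.
\item[(ii)] If $\alpha>\beta_d(N)$, then \eqref{eq:model} is invalid on $\sphere^d\times\real$ for all $\alpha_G,\alpha_E>0$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{th:nocorner} and~\ref{th:transfer} give the following criterion for $d\geq2$. \emph{A gluing admits a valid stable model on $\sphere^d\times\real$ if and only if it admits one on $\real^d\times\real$ and has a corner.}

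The reason lies at the antipode. There the great-circle distance has a conical singularity, which adds a slowly decaying term of alternating sign to the spectrum. A corner produces a positive term with the same rate of decay. We prove that, with a corner, the ratio of the normalised spherical spectrum to the flat spectrum is $1+O(1/\alpha_G)$, uniformly over all frequencies.

\subsection{Geodesic distance: all ranges}

For inference one would like to leave $\alpha_G$ unconstrained. We say that \eqref{eq:model} is valid \emph{at all ranges} if it is valid for all $\alpha_G,\alpha_E>0$. The size of the corner now matters.

\begin{theorem}\label{th:area}
Let $d\geq1$, let $N$ be a gluing, and suppose that \eqref{eq:model} is valid on $\sphere^d\times\real$ at all ranges. Then $\alpha\leq1$. If $\alpha=1$, then $N(h,u)=|h|+|u|$. If $\alpha<1$, then
\begin{equation}\label{eq:area}
\int_0^\infty\left[N(1,u)^\alpha-(u+c)^\alpha\right]du\leq\frac{c^{1+\alpha}}{1+\alpha},
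\end{equation}
and in particular $c\geq\alpha/(1+\alpha)$.
\end{theorem}

For quadratic gluings, condition \eqref{eq:area} is exact. For $0<c<1$, let $\alpha^*(c)$ be the solution $\alpha\in(0,1)$ of
\begin{equation}\label{eq:curve}
\alpha(1-c^2)\int_0^\infty(1+2cu+u^2)^{\alpha/2-1}\,du=c .
\end{equation}
It exists and is unique because the left side increases continuously from $0$ to $\infty$. Set $\alpha^*(0)=0$ and $\alpha^*(1)=1$.

\begin{theorem}\label{th:curve}
Let $d\geq1$ and $0\leq c\leq1$. Model \eqref{eq:model} with $N=N_c$ is valid on $\sphere^d\times\real$ at all ranges if and only if $\alpha\leq\alpha^*(c)$.
\end{theorem}

The threshold does not depend on the dimension. For $c=0.25$, $0.5$ and $0.75$ it is approximately $0.17$, $0.37$ and $0.62$. The end $c=0$ is Venet's theorem, and the end $c=1$ is the range conjectured by \citet{Guillot14}.

\subsection{Other distances}

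The proof of sufficiency in Theorem~\ref{th:curve} uses only that $h$ is a variogram. The model with $N=N_c$ and $\alpha\leq\alpha^*(c)$ is therefore also valid at all ranges when $h$ is the resistance distance of a network, or the distance along a tree-shaped river system \citep[see][]{Anderes20}.

\section{Alternate covariance models for global data}

The modified model can be repaired by adding a cross term $2chu$ under the square root. Any $c\in(0,1]$ restores all exponents $\alpha<1$ at short ranges, and the exponents $\alpha\leq\alpha^*(c)$ at all ranges. Since $N_c(1,0)=N_c(0,1)$, the ratio $\alpha_E/\alpha_G$ keeps its meaning. When $\alpha\leq\alpha^*(c)$, mixing over ranges shows that the exponential in \eqref{eq:model} may be replaced by any completely monotone function that is continuous on $[0,\infty)$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
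\hline\hline
Gluing & $\real^d\times\real$ & $\sphere^d\times\real$, short ranges & $\sphere^d\times\real$, all ranges\\
\hline
BRC, $N_1$ & $\alpha\leq1$ & $\alpha\leq1$ & $\alpha\leq1$\\
Quadratic, $0<c<1$ & $\alpha\leq1$ & $\alpha<1$ $^\dagger$ & $\alpha\leq\alpha^*(c)$\\
Modified BRC, $N_0$ & $\alpha\leq2$ & none & none\\
Any $N$ with $c=0$ & $\alpha\leq\beta_d(N)$ & none & none\\
Any $N$ with $c>0$ & $\alpha\leq\beta_d(N)$ & $\alpha<\beta_d(N)$ $^\dagger$ & limited by Theorem~\ref{th:area}\\
\hline
\end{tabular}
\caption{Valid exponents of model \eqref{eq:model} for $d\geq2$. A dagger means that the boundary value is not decided here.}\label{tab}
\end{table}

\section{Conclusion}

Among norms, the corner is what decides whether a glued stable model can be moved from flat space to the globe. The Euclidean gluing has none, so it cannot be used in a stable model with great-circle distances. The quadratic gluings offer a replacement with an explicit parameter range.

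Our results concern one environmental variable and arbitrary sampling configurations; an invalid model may still yield a positive-definite matrix on a particular data set. We have not computed $a_0$, decided the boundary case $\alpha=\beta_d(N)$, or found the exact exponent at all ranges for a general norm.

\appendix
\section{Appendix: gluings without a corner}

Rescaling $e$, we take $\alpha_E=1$, and we write $a=\alpha_G$. We use these standard properties \citep{Schoenberg38,Schoenberg42,Levy65}.
\begin{description}
\item[(A)] A symmetric kernel $\gamma$ vanishing on the diagonal is a variogram if and only if $e^{-t\gamma}$ is valid for all $t>0$. Hence \eqref{eq:model} is valid at all ranges if and only if $N(h,u)^\alpha$ is a variogram.
\item[(B)] Variograms are preserved by positive mixtures, pointwise limits and powers in $(0,1]$. If $C$ is valid and equals $1$ on the diagonal, then $1-C$ is a variogram.
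\item[(C)] Euclidean and great-circle distances are variograms.
\item[(D)] Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\sphere^d$, with $P_k(1)=1$. A continuous function $\phi$ of the great-circle distance is valid if and only if $\int_0^\pi\phi(\theta)P_k(\cos\theta)\sin^{d-1}\theta\,d\theta\geq0$ for all $k\geq0$.
\end{description}

We integrate out the environmental coordinate, a device familiar from normed spaces \citep{Zastavnyi00}. We then compare the slopes at the origin and at the antipode, in the spirit of the counterexamples of \citet{Gneiting13}. For continuous $f$ and even $w\in C_c^\infty(\real)$, put
\[
\Phi_w(h)=\int_\real f(N(h,u))\,w(u)\,du .
\]

\begin{lemma}\label{le:slope}
If $c=0$, then $\Phi_w(0)-\Phi_w(h)=o(h)$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
Let $U_h(t)=\max\{u\geq0:N(h,u)\leq t\}$ for $t\geq h$, and $U_h(t)=0$ for $0\leq t<h$. Put $g_h(t)=(t-U_h(t))/h\in[0,1]$. This function increases on $[0,h)$. It is non-increasing on $[h,\infty)$, since $U_h(t+s)\geq U_h(t)+s$ there. Its total variation is thus at most $2$. For $t>h$ we have $g_h(t)=(N(h,U)-U)/h$ with $U=U_h(t)$, so $g_h(t)\to c=0$ for each $t>0$.

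The change of variable $t=N(h,u)$ gives
\[
\frac{\Phi_w(0)-\Phi_w(h)}{2h}=\int_0^\infty f\,dV_h,\qquad
V_h(t)=\frac1h\int_{U_h(t)}^tw=g_h(t)\int_0^1w\big(t-shg_h(t)\big)\,ds .
\]
For $h\leq1$ the functions $V_h$ vanish at $0$ and outside a fixed compact set, and have uniformly bounded variation. They tend to zero pointwise. If $f$ is $C^1$, then $\int f\,dV_h=-\int f'V_h\to0$. The general case follows by uniform approximation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nocorner}]
Let $Z$ be a centred Gaussian field with covariance $f(N(ah,u))$, and let $\psi\in C_c^\infty(\real)$ be even. Then $Y(x)=\int Z(x,e)\psi(e)\,de$ has covariance $\Phi_w(ah)$, with $w=\psi*\psi$. Parametrise a great circle by $a$ times arc length and put $L=\pi a$. The Cauchy--Schwarz inequality for $Y(0)-Y(\varepsilon)$ and $Y(L)-Y(L+\varepsilon)$ gives
\[
|\Phi_w(L)-\Phi_w(L-\varepsilon)|\leq\Phi_w(0)-\Phi_w(\varepsilon).
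\]
By Lemma~\ref{le:slope}, the left derivative of $\Phi_w$ at $L$ is zero. By polarisation this remains true for $w=\psi_1*\psi_2$ with $\psi_1,\psi_2$ even.

(i) Take $\psi\geq0$, not zero, supported in $[-L/4,L/4]$. For $|u|\leq L/2$, convexity gives
\[
N(L,u)-N(L-\varepsilon,u)\geq\varepsilon\,\frac{N(L,u)-N(0,u)}{L}\geq\frac\varepsilon2 .
\]
As $f(t)=\exp(-t^\alpha)$ has $f'<0$ on $(0,\infty)$, the left derivative cannot vanish.

(ii) The continuous function $\Phi_w$ has zero left derivative on $(0,\infty)$, so it is constant. Letting $w$ tend to a point mass at $0$ gives $f(h)=f(0)$.

(iii) If $w$ vanishes near $0$, the substitution $t=\sqrt{h^2+u^2}$ shows that $\Phi_w$ is smooth, with
\[
\Phi_w'(L)=-2L\int_0^\infty f\big(\sqrt{L^2+u^2}\big)\,\big(w(u)/u\big)'\,du .
\]
Let $\psi_2$ run through an approximate identity. We find that this integral is zero for every even test function $w$ vanishing near $0$. Hence $f(\sqrt{L^2+u^2})$ is constant for $u>0$.
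\end{proof}

\section{Appendix: from flat space to the sphere}

\begin{proof}[Proof of Proposition~\ref{pr:flat}]
Suppose that $N^\beta$ is a variogram. Using opposite weights at two sites a distance $h$ apart, we see that $u\mapsto N(h,u)^\beta-|u|^\beta$ is positive-definite, hence bounded by its value $h^\beta$ at $0$. By \eqref{eq:sandwich}, $(1+ch)^\beta-1\leq h^\beta$. Letting $h\downarrow0$ gives $\beta\leq1$.

Next, let $q(y)=\frac12(1-c^2)(1+2c|y|+y^2)^{-3/2}$. For $h\geq0$,
\[
N_c(h,u)=ch+c|u|+\int_\real|u-hy|\,q(y)\,dy .
\]
Indeed, for $h=1$ both sides have second derivative $2q+2c\delta_0$ and equal $u+c+o(1)$ as $u\to\infty$. The function $q$ is completely monotone in $y^2$, so it is a scale mixture of Gaussian densities. It is therefore the marginal of a rotation-invariant measure $\mu$ on $\real^d$. The last term is then the variogram $\int|e-x\cdot y|\,\mu(dy)$, so $N_c$ is a variogram.
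\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}(ii)]
Suppose that $C$ is valid. Evaluate the variogram $\varepsilon^{-\alpha}(1-C)$ at the points $(\varepsilon x_i/a,\varepsilon e_i)$, in normal coordinates on the sphere. As $\varepsilon\to0$ it tends to $N(|x_i-x_j|,e_i-e_j)^\alpha$. By \textbf{(B)}, $\alpha\leq\beta_d(N)$.
\end{proof}

For the rest of this section, $d\geq2$, $c>0$ and $0<\alpha<\beta_d(N)\leq1$. We write $n=d+1$, $\jb{x}=1+|x|$ and $z=(\xi,\omega)\in\real^d\times\real$. Constants implied by $\lesssim$ and $\asymp$ depend on $N$, $d$, $\alpha$, fixed cut-off functions and orders of differentiation or decay. They never depend on $a$ or on the frequencies.

Let $S(\xi,\omega)$ be the probability density on $\real^n$ with characteristic function $\exp(-N(|x|,e)^\alpha)$. It is radial in $\xi$, and we also write it as $S(|\xi|,\omega)$.

\begin{lemma}\label{le:S}
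There is $\delta>0$ such that, for all $z=(\xi_0,\omega)$ and with $\kappa=|\xi_0|$,
\begin{gather}
|\partial^\nu S(z)|\lesssim S(z)\ \text{ for each multi-index }\nu,\qquad S(z+y)\lesssim\jb{y}^{n+1}S(z),\label{eq:S1}\\
\int_{||\xi|-\kappa|\leq\ell}S(\xi,\omega)\,d\xi\lesssim\ell(\kappa+\ell)^{d-1}S(z)\qquad(0<\ell\leq\delta|z|),\label{eq:S2}\\
\int_{\real^d}\jb{\xi}^{1/2}S(\xi,\omega)\,d\xi\lesssim\jb{\omega}^{-\alpha},\label{eq:S3}\\
S(z)\gtrsim\jb{z}^{-d-1}\jb{\omega}^{-\alpha}.\label{eq:S4}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\beta$ with $\alpha<\beta<\beta_d=\beta_d(N)$. Let $p_\ell(z)=\ell^{-n}p_1(z/\ell)$ be the density with characteristic function $\exp(-(\ell N)^\beta)$.

\emph{Step 1: an isotropic factor.} For $\gamma\in\{\alpha,\beta\}$, the function $N^\gamma$ is a positive multiple of $\int_0^\infty(1-e^{-(\ell N)^{\beta_d}})\ell^{-1-\gamma}d\ell$. So its L\'evy measure has density proportional to $\int_0^\infty p(z/\ell)\ell^{-n-1-\gamma}d\ell$, where $p$ is the density with characteristic function $\exp(-N^{\beta_d})$. Since $p$ is continuous and positive at $0$, this is $\gtrsim|z|^{-n-\gamma}$. Hence $N^\gamma-\varepsilon|\cdot|^\gamma$ is a variogram for some $\varepsilon>0$.

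It follows that each of $S$ and $p_1$ is the convolution of a probability measure with an isotropic stable density $q_n$ on $\real^n$. We have $q_n\asymp\jb{z}^{-n-\gamma}$ \citep{Blumenthal60} and $\nabla q_n(z)=-2\pi z\,q_{n+2}(|z|)$. So $q_n$ satisfies \eqref{eq:S1}, and convolution preserves these bounds. Thus \eqref{eq:S1} holds for $S$ and for $p_1$.

\emph{Step 2: comparison of scales.} We claim that there is $M$ such that, for $0<s\leq\ell$,
\begin{equation}\label{eq:scales}
\ell^{-n}\int_{B(z,\ell)}p_s\lesssim
\begin{cases}p_\ell(z)&\text{for all }z,\\ (s/\ell)^\beta p_\ell(z)&\text{if }|z|>(M+1)\ell.\end{cases}
\end{equation}
By scaling, take $\ell=1$. Let $X$ be the L\'evy process for which $X_1$ has density $p_1$. Put $t=s^\beta$ and $Y_i=X_{it}-X_{(i-1)t}$ for $1\leq i\leq\lfloor1/t\rfloor$; each $Y_i$ has density $p_s$. The event
\[
G_i=\{|X_1-Y_i|\leq M,\ |Y_j|\leq M\text{ for all }j\neq i\}
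\]
is independent of $Y_i$. Since $\mathbb P(|X_t|>M)\lesssim tM^{-\beta}$, it has probability at least $1/2$ for a large fixed $M$. Each event $G_i\cap\{Y_i\in B(z,1)\}$ implies $X_1\in B(z,M+1)$, which has probability $\lesssim p_1(z)$ by Step 1. This gives the first bound. If $|z|>M+1$, these $\lfloor1/t\rfloor$ events are disjoint, which gives the second.

By Step 1, $s^np_s(z)\lesssim\int_{B(z,s)}p_s$. The first bound therefore yields
\begin{equation}\label{eq:mono}
s^np_s\lesssim\ell^np_\ell\quad(s\leq\ell),\qquad\text{that is,}\qquad p_1(\lambda z)\lesssim p_1(z)\quad(\lambda\geq1).
\end{equation}

\emph{Step 3: rays and balls.} By subordination, $S=\int_0^\infty p_s\,\eta(s)\,ds$. Here $\eta$ is the density of the $1/\beta$-th power of a positive stable variable of index $\alpha/\beta$. All its negative moments are finite, and $\eta(s)\asymp s^{-1-\alpha}$ for $s\geq1$. With \eqref{eq:mono} we get $S\asymp\int_{s_0}^\infty p_s\,s^{-1-\alpha}ds$ for $s_0\in[1/2,2]$. Rescaling $s$, or restricting it to $[\ell,2\ell]$, gives respectively
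\begin{equation}\label{eq:ray}
S(\lambda z)\asymp S(z)\quad(1/2\leq\lambda\leq2),\qquad\qquad S\gtrsim\ell^{-\alpha}p_\ell\quad(\ell\geq1).
\end{equation}
For $1\leq\ell<|z|/(M+1)$, use \eqref{eq:scales} when $s\leq\ell$ and Step 1 when $s>\ell$. As $\beta>\alpha$,
\begin{equation}\label{eq:ball}
\ell^{-n}\int_{B(z,\ell)}S\lesssim p_\ell(z)\int_0^\ell(s/\ell)^\beta\eta(s)\,ds+S(z)\lesssim\ell^{-\alpha}p_\ell(z)+S(z)\lesssim S(z).
\end{equation}
For $\ell\leq1$ the same final bound follows from \eqref{eq:S1}.

\emph{Step 4: shells.} By symmetry and continuity we may assume $\omega>0$. Let $\Sigma$ be the sphere of radius $|z|$ centred at the origin of $\real^n$. Consider a cap of $\Sigma$ with centre $z$ and small angular radius $w$. Its dilates by factors in $[1,1+w]$ fill a fixed proportion of $B(z,2w|z|)$. By \eqref{eq:ray} and \eqref{eq:ball}, the mean of $S$ over the cap is $\lesssim S(z)$.

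Project the shell $\{y=(\xi,\omega):||\xi|-\kappa|\leq\ell\}$ radially onto $\Sigma$. For small $\delta$ we have $|y|/|z|\in[1/2,2]$ on the shell, so the Jacobian $\omega|z|^d/|y|^{d+1}$ is constant up to a bounded factor. By \eqref{eq:ray}, the mean of $S$ over the shell is comparable to its mean over the image.

The image is a zone of colatitudes $\vartheta_1\leq\vartheta\leq\vartheta_2$, measured from the $\omega$-axis. It contains $z$, has width $w=\vartheta_2-\vartheta_1\lesssim\delta$, and has relative area $\asymp w\vartheta_2^{d-1}$. It is covered by $\lesssim(\vartheta_2/w)^{d-1}$ caps of radius $2w$ centred on the parallel through $z$, on which $S=S(z)$. So the mean over the zone is $\lesssim S(z)$ if $\delta$ is small. This proves \eqref{eq:S2}.

\emph{Step 5: the moment bound.} By Fourier inversion and \eqref{eq:sandwich}, for $h>0$,
\begin{equation}\label{eq:lip}
\int(1-\cos h\xi_1)S(\xi,\omega)\,d\xi=\frac1\pi\int_0^\infty\big(e^{-u^\alpha}-e^{-N(h,u)^\alpha}\big)\cos\omega u\,du\leq\frac h\pi .
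\end{equation}
The truncation inequality for characteristic functions gives $\int_{|\xi|>\ell}S(\xi,\omega)d\xi\lesssim1/\ell$. The total mass $m=\int S(\xi,\omega)d\xi$ is a one-dimensional stable density, so $m\lesssim\jb\omega^{-1-\alpha}$. The integral in \eqref{eq:S3} is therefore
\[
\lesssim m+\int_0^\infty\ell^{-1/2}\min(m,1/\ell)\,d\ell\lesssim\sqrt m\lesssim\jb\omega^{-\alpha},
\]
because $\alpha\leq1$.

\emph{Step 6: the corner.} Let $\mu(d\xi)=p_1(\xi,0)\,d\xi$. As in Step 5, $\mu(|\xi|>\ell)\lesssim1/\ell$, and so $\int_{|\xi|\leq\ell}|\xi|^2d\mu\lesssim\ell$. Now use the identity in \eqref{eq:lip} for $p_1$ with $\omega=0$, and the lower bound in \eqref{eq:sandwich}. For $h\leq1$,
\[
\int(1-\cos h\xi_1)\,d\mu\geq\frac1\pi\int_0^{ch}e^{-u^\beta}du\geq\frac{ch}{3\pi}.
\]
Take $\ell,R\geq1$ and $h=1/(R\ell)$. The regions $|\xi|\leq\ell$ and $|\xi|>R^2\ell$ contribute $O(1/(R^2\ell))$ to the left side. For a large fixed $R$ we conclude that $\mu(\ell<|\xi|\leq R^2\ell)\gtrsim1/\ell$. By \eqref{eq:mono}, $p_1(\xi,0)\gtrsim\ell^{-d-1}$ when $|\xi|=\ell$. By Step 1, $p_1(\xi,\omega)\gtrsim\jb\xi^{-d-1}$ for all $\xi$ and $|\omega|\leq1$. The second part of \eqref{eq:ray}, with $\ell=\jb\omega$, now gives \eqref{eq:S4}.
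\end{proof}

We next compare spherical and plane waves. Let $\Omega(|x|)$ be the characteristic function of the uniform law on the unit sphere of $\real^d$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\sigma_k$ and $T_k$ by
\begin{align*}
\chi(|x|)\Big(\frac{\sin|x|}{|x|}\Big)^{d-1}P_k(\cos|x|)&=\int_{\real^d}e^{ix\cdot y}\sigma_k(y)\,dy,\\
T_k(r)&=\int_0^\pi\Omega(r\theta)\,\frac{1-\chi(\theta)}{\theta^{2d}}\,P_k(\cos\theta)\sin^{d-1}\theta\,d\theta .
\end{align*}
Note that $\int\sigma_k=1$.

\begin{lemma}\label{le:waves}
For each $m\geq0$, uniformly in $k\geq0$ and $r\geq0$,
\begin{gather}
\int\jb{|y|-k}^m|\sigma_k(y)|\,dy\lesssim1,\label{eq:local}\\
|T_k(r)|\lesssim K(r,k):=\jb r^{(3-d)/2}\big(\jb{r+k}\jb{r-k}\big)^{-(d+1)/2}.\label{eq:anti}
\end{gather}
\end{lemma}

\begin{proof}
Let $\varphi(x)=P_k(\cos|x|)$ and $\Lambda=k(k+d-1)$. Then $(\Delta_{\sphere}+\Lambda)\varphi=0$, where $\Delta_\sphere$ is the spherical Laplacian in normal coordinates. On radial functions the flat Laplacian is $\Delta=\Delta_\sphere+V$, where $V=(d-1)(\theta^{-1}-\cot\theta)\partial_\theta$ is a smooth vector field on $\{\theta=|x|<\pi\}$. For a rotation-invariant differential operator $D$ of order $j$,
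\[
(\Delta+\Lambda)D\varphi=\big([\Delta_\sphere,D]+VD\big)\varphi .
\]
The operator on the right is rotation-invariant, has order at most $j+1$, and does not involve $k$. By induction, $(\Delta+\Lambda)^j$ applied to the function defining $\sigma_k$ equals $D_j\varphi$, where $D_j$ has order at most $j$, is independent of $k$, and has smooth coefficients supported in $|x|\leq2$.

The $H^j(\sphere^d)$ norm of $\varphi$ is $\lesssim\jb k^{j+(1-d)/2}$. Also $\jb{|y|-k}\lesssim1+|\Lambda-|y|^2|/\jb k$. Plancherel's theorem thus gives
\[
\int\jb{|y|-k}^{2j}|\sigma_k(y)|^2dy\lesssim\jb k^{1-d}
\]
for every $j$. Since $\int\jb{|y|-k}^{-d-1}dy\lesssim\jb k^{d-1}$, the Cauchy--Schwarz inequality gives \eqref{eq:local}.

For \eqref{eq:anti} we first compute $E_k(\tau)=\int_0^\pi e^{i\tau\theta}P_k(\cos\theta)\sin^{d-1}\theta\,d\theta$. Put $g(x)=e^{i\tau\arccos x}$ and $s=k+d/2$. Rodrigues' formula gives
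\[
E_k=\frac{I_k}{2^k(d/2)_k},\qquad I_k=\int_{-1}^1g^{(k)}(x)(1-x^2)^{s-1}dx .
\]
Here and below, boundary terms vanish because $g^{(j)}=O((1-x^2)^{-j})$. Let $J=\int xg^{(k+1)}(1-x^2)^sdx$ and $J'=\int g^{(k)}(1-x^2)^sdx$. Integration by parts gives
\[
I_{k+2}=2(s+1)J,\qquad J=2sI_k-(2s+1)J' .
\]
Chebyshev's equation, differentiated $k$ times, reads $(1-x^2)g^{(k+2)}-(2k+1)xg^{(k+1)}=(k^2-\tau^2)g^{(k)}$. Integrating it against $(1-x^2)^s$ gives $(d+1)J=(k^2-\tau^2)J'$. Eliminating $J$ and $J'$,
\[
\big((k+d+1)^2-\tau^2\big)E_{k+2}=(k^2-\tau^2)E_k .
\]
Cauchy's beta integral evaluates $E_0$ and $E_1$, and induction yields, for $\tau>0$,
\[
|E_k(\tau)|=\frac{\pi\Gamma(d)}{2^d}\,\frac{\tau\,\Gamma(\frac{\tau+k}2)}{\Gamma(\frac{\tau+k+d+1}2)}\,
\frac1{\big|\Gamma(1+\frac{\tau-k}2)\,\Gamma(\frac{d+1}2-\frac{\tau-k}2)\big|}.
\]
By the reflection formula and Stirling's formula, the last factor is $\lesssim\jb{\tau-k}^{-(d+1)/2}$. Hence, for all real $\tau$,
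\begin{equation}\label{eq:E}
|E_k(\tau)|\lesssim\jb\tau\big(\jb{\tau+k}\jb{\tau-k}\big)^{-(d+1)/2}.
\end{equation}

Extend $(1-\chi(\theta))\theta^{-2d}$ from $(0,\pi]$ to a function $\tilde\chi\in C_c^\infty(0,\infty)$. Hankel's expansion gives $\Omega(t)=\re(e^{it}A(t))$, with $|A^{(j)}(t)|\lesssim t^{(1-d)/2-j}$ for $t\geq1$. Therefore
\[
\Omega(r\theta)\tilde\chi(\theta)=\int_\real e^{i\tau\theta}v_r(\tau)\,d\tau,\qquad|v_r(\tau)|\lesssim\jb r^{(1-d)/2}\jb{|\tau|-r}^{-m}
\]
for every $m$. Now $T_k(r)=\int v_r(\tau)E_k(\tau)\,d\tau$, and \eqref{eq:anti} follows from \eqref{eq:E} and $\jb{x+y}\leq\jb x\jb y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}(i)]
Put
\begin{gather*}
F_\omega(h)=\frac1{2\pi}\int_\real e^{-N(h,u)^\alpha}e^{-i\omega u}du=\int_{\real^d}\Omega(h|\xi|)S(\xi,\omega)\,d\xi,\\
b_k(\omega)=\int_0^\pi F_\omega(a\theta)P_k(\cos\theta)\sin^{d-1}\theta\,d\theta .
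\end{gather*}
Then $C(h,u)=\int F_\omega(ah)\cos\omega u\,d\omega$, and the integral converges absolutely. By \textbf{(D)} it suffices to show that, for $a\geq1$,
\begin{equation}\label{eq:ratio}
b_k(\omega)=\frac{(2\pi/a)^d}{|\sphere^{d-1}|}\,S(k/a,\omega)\,\big(1+O(1/a)\big)\quad\text{uniformly in $k$ and $\omega$}.
\end{equation}
Write $\kappa=k/a$, and split $b_k=b_k'+b_k''$ by inserting $\chi$ and $1-\chi$.

By the definition of $\sigma_k$,
\[
b_k'(\omega)=\frac{(2\pi/a)^d}{|\sphere^{d-1}|}\int S(|y|/a,\omega)\,\sigma_k(y)\,dy .
\]
By \eqref{eq:S1}, $|S(|y|/a,\omega)-S(\kappa,\omega)|\lesssim a^{-1}\jb{|y|-k}^{n+2}S(\kappa,\omega)$. So \eqref{eq:local} shows that $b_k'$ satisfies \eqref{eq:ratio}.

For the other part, integration by parts gives $h^{2d}F_\omega(h)=\int\Omega(h|\xi|)(-\Delta_\xi)^dS(\xi,\omega)\,d\xi$. For $d\geq2$ we have $K(ar,a\kappa)\leq a^{1/2}K(r,\kappa)$. With \eqref{eq:S1} and \eqref{eq:anti} this gives
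\begin{equation}\label{eq:tail}
|b_k''(\omega)|\lesssim a^{-2d}\int|T_k(a|\xi|)|\,S(\xi,\omega)\,d\xi\lesssim a^{1/2-2d}\int K(|\xi|,\kappa)\,S(\xi,\omega)\,d\xi .
\end{equation}
Let $\rho=\sqrt{\kappa^2+\omega^2}$ and $r=|\xi|$. Where $|r-\kappa|>\delta\rho$, we have $K(r,\kappa)\lesssim\jb r^{1/2}\jb\rho^{-d-1}$. By \eqref{eq:S3} and \eqref{eq:S4}, this region contributes $\lesssim\jb\rho^{-d-1}\jb\omega^{-\alpha}\lesssim S(\kappa,\omega)$ to the last integral.

Where $|r-\kappa|\leq\delta\rho$, we use
\[
K(r,\kappa)\lesssim\jb{r+\kappa}^{1-d}\jb{r-\kappa}^{-3/2},
\]
which is checked separately for $r\geq\kappa/2$ and $r<\kappa/2$. On the part where $2^j\leq\jb{r-\kappa}<2^{j+1}$, $j\geq0$, this is $\lesssim(\kappa+2^j)^{1-d}2^{-3j/2}$. By \eqref{eq:S2} with $\ell=\min(2^{j+1},\delta\rho)$, that part contributes $\lesssim2^{-j/2}S(\kappa,\omega)$.

The last integral in \eqref{eq:tail} is thus $\lesssim S(\kappa,\omega)$. Since $2d-1/2\geq d+1$, we obtain \eqref{eq:ratio}.
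\end{proof}

\section{Appendix: valid exponents at all ranges}

The necessary condition comes from the configuration of the worked example. Its degeneracy on the circle was exploited by Morozova and Chentsov and by Venet; see \citet{Venet16}.

\begin{proof}[Proof of Theorem~\ref{th:area}]
By \textbf{(A)} and scaling, $N(2h/\pi,u)^\alpha$ is a variogram. Take four equally spaced points $x_i$ on a great circle, and weights $(-1)^i\lambda_j$ at the points $(x_i,e_j)$. These weights sum to zero for any $\lambda_j$. Hence
\[
H(u)=2N(1,u)^\alpha-N(0,u)^\alpha-N(2,u)^\alpha
\]
is positive-definite on $\real$. In particular $H(0)=2-2^\alpha\geq0$, so $\alpha\leq1$.

If $\alpha=1$, then $H(0)=0$ and so $H\equiv0$. The convex function $N(\cdot,u)$ is then affine on $[0,2]$, which gives $N(1,u)=u+c$ for $u>0$. Letting $u\downarrow0$ gives $c=1$.

Let $\alpha<1$. Put $D(u)=N(1,u)^\alpha-(u+c)^\alpha\geq0$ and $A=c^{1+\alpha}/(1+\alpha)$. Since $N(1,u)-u\to c$, we have $D(u)=o(u^{\alpha-1})$ as $u\to\infty$. Its Laplace transform therefore satisfies $\widehat D(\varepsilon)=o(\varepsilon^{-\alpha})$ as $\varepsilon\downarrow0$. For $u\geq0$,
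\[
H(u)=\big[2(u+c)^\alpha-u^\alpha-(u+2c)^\alpha\big]+2D(u)-2^\alpha D(u/2).
\]
The bracket is non-negative and has integral $(2^{1+\alpha}-2)A$. Positive-definiteness gives $\int_0^\infty H(u)e^{-\varepsilon u}du\geq0$, whence
\[
\widehat D(\varepsilon)-A\geq2^\alpha\big(\widehat D(2\varepsilon)-A\big).
\]
If $\widehat D(\varepsilon_0)>A$ for some $\varepsilon_0$, iteration along $2^{-j}\varepsilon_0$ contradicts $\widehat D(\varepsilon)=o(\varepsilon^{-\alpha})$. Thus $\widehat D\leq A$, and \eqref{eq:area} follows by monotone convergence. Finally, restricting the integral to $[0,1-c]$ and using $N(1,u)\geq1$ gives $(1-c)(1+\alpha)\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
The cases $c=0$ and $c=1$ follow from Theorem~\ref{th:area} and \textbf{(A)}--\textbf{(C)}. Let $0<c<1$; by Theorem~\ref{th:area} only $\alpha<1$ needs attention. Put $\sigma=\sqrt{1-c^2}$ and $Q(\zeta)=1+2c\zeta+\zeta^2=(\zeta+c)^2+\sigma^2$. Then
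\begin{equation}\label{eq:parts}
\big((\zeta+c)Q^{\alpha/2}\big)'=(1+\alpha)Q^{\alpha/2}-\alpha\sigma^2Q^{\alpha/2-1}.
\end{equation}
Integrating this identity turns \eqref{eq:area} into $\alpha\sigma^2\int_0^\infty Q^{\alpha/2-1}\leq c$, that is, $\alpha\leq\alpha^*(c)$. This proves necessity.

For sufficiency, \textbf{(B)} allows us to assume $\alpha=\alpha^*(c)$. For any variogram $h$ and real $s$,
\[
\re(h-isu)^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\big(1-e^{-th}\cos tsu\big)\,t^{-1-\alpha}dt
\]
is a variogram on the product space, because $e^{-th}\cos tsu$ is a product of valid kernels. By homogeneity and continuity, it is enough to find a bounded function $m\geq0$, with $m(s)=O(s^{-2})$, such that
\begin{equation}\label{eq:rep}
Q(v)^{\alpha/2}=\int_\real(1-isv)^\alpha m(s)\,ds\qquad(v>0).
\end{equation}

On the half-plane $\re\zeta>-c$, the polynomial $Q$ avoids $(-\infty,0]$. Using principal powers there, define
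\begin{equation}\label{eq:G}
G(\zeta)=\frac{\zeta+c}{Q(\zeta)}-\alpha\sigma^2Q(\zeta)^{-1-\alpha/2}\int_\zeta^\infty Q(t)^{\alpha/2-1}dt,\qquad m(s)=\frac1\pi\re G(is).
\end{equation}
As $\alpha<1$, the integral has the same value along every ray in the half-plane. By \eqref{eq:parts} and \eqref{eq:curve},
\begin{equation}\label{eq:ode}
\big(Q^{1+\alpha/2}G\big)'=(1+\alpha)Q^{\alpha/2},\qquad G(0)=0 .
\end{equation}

\emph{The representation.} With $w=\zeta+c$,
\[
G=\frac w{w^2+\sigma^2}-\frac{\alpha\sigma^2w}{(w^2+\sigma^2)^2}\int_1^\infty\Big(\frac{w^2t^2+\sigma^2}{w^2+\sigma^2}\Big)^{\alpha/2-1}dt .
\]
This continues $G$ to an odd analytic function of $w$ off the segment $[-i\sigma,i\sigma]$. At infinity, $G=\sum_{j\geq0}g_j\sigma^{2j}w^{-2j-1}$ with $g_0=1$. The differential equation in \eqref{eq:ode} reads $QG'+(2+\alpha)wG=1+\alpha$. It gives $(1+\alpha-2j)g_j=(2j-1)g_{j-1}$, and so $g_j=\binom{\alpha/2}j\big/\binom\alpha{2j}$.

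The right side of \eqref{eq:rep} equals
\[
\frac1{2\pi i}\int_{-i\infty}^{i\infty}(1-\zeta v)^\alpha\big(G(\zeta)+G(-\zeta)\big)\,d\zeta .
\]
Since $G(\zeta)+G(-\zeta)=O(|\zeta|^{-2})$, we have $m(s)=O(s^{-2})$ and may close the contour on the left, where $G(-\zeta)$ is analytic. This leaves an integral around the segment. For small $v$ it equals
\[
\frac1{2\pi i}\oint(1+cv-wv)^\alpha G\,dw=\sum_{j\geq0}\binom{\alpha/2}j(\sigma v)^{2j}(1+cv)^{\alpha-2j}=Q(v)^{\alpha/2}.
\]
The contour integral and $Q(v)^{\alpha/2}$ are both analytic in $v>0$, so \eqref{eq:rep} holds for all $v>0$.

\emph{Positivity.} The function $m$ is even. Let $\psi(s)$ be the argument of $Q(is)=1-s^2+2ics$. It increases from $0$ to $\pi$ on $(0,\infty)$, and $\psi(1)=\pi/2$.

For $0<s\leq1$ we integrate \eqref{eq:ode} from the origin:
\[
G(is)=(1+\alpha)\int_0^s i\,Q(is)^{-1-\alpha/2}Q(it)^{\alpha/2}\,dt .
\]
The real part of the integrand has the sign of $\sin\Theta$, where $\Theta=(1+\frac\alpha2)\psi(s)-\frac\alpha2\psi(t)$ lies in $(0,3\pi/4)$. So $m(s)>0$.

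For $s\geq1$ we use \eqref{eq:G}. Its first term has real part $c(1+s^2)/|Q(is)|^2>0$. Its second term is
\[
\alpha\sigma^2\int_s^\infty(-i)\,Q(is)^{-1-\alpha/2}Q(it)^{\alpha/2-1}\,dt .
\]
The real part of this integrand has the sign of $-\sin\Theta'$, where $\Theta'=(1+\frac\alpha2)\psi(s)+(1-\frac\alpha2)\psi(t)$ lies in $[\pi,2\pi)$. So $m(s)>0$ here too, which completes the proof.
\end{proof}

\end{document}
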